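# Data Selection for $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Moran, Shlimovich and Yehudayoff proved that, for strictly convex losses on $\mathbb R^d$, an empirical risk minimizer recovers the full-data optimum from $d+1$ selected and weighted examples. Their basic example is mean estimation. We determine what remains of this guarantee when one mean is replaced by $k\ge2$ means. On the line, recovery is still exact, and the required budget is $2k$. In every dimension $d\ge2$, no finite budget suffices: with $n$ weighted examples, the worst-case relative excess loss is $n^{-(d+2)/(2d-2)}$, up to logarithmic factors. Both bounds hold for every empirical risk minimizer. In particular, selection for two means in five dimensions is already polynomially slower than the rate $1/n$, which a single mean attains in every dimension without weights.

**Keywords:** Data Selection, Empirical Risk Minimizers, $k$-Means, Weak Coresets, Geometric Discrepancy.

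## 1 Introduction

In data selection, the learning rule is given and the training set is ours to choose. A selector inspects a large dataset and passes at most $n$ of its points to an empirical risk minimizer (ERM). The resulting hypothesis is then evaluated on the whole dataset. Hanneke et al. (2025) showed that very small budgets can suffice. For mean estimation in $\mathbb R^d$, some $n$ unweighted points give a loss within a factor $1+1/n$ of the optimum, and some $d+1$ weighted points give the optimum itself. The second statement extends to all strictly convex losses.

The exact guarantee rests on the fact that a convex minimum is certified by one linear equation among subgradients. Without convexity, the selected data must also rule out distant competitors. We measure the cost of this requirement in the closest non-convex relative of mean estimation.

> **Main Question.** How many selected examples does an ERM need when it fits several means instead of one?

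A hypothesis is a tuple $C$ of $k$ centers in $\mathbb R^d$, with loss $\ell_x(C)=\min_{c\in C}|x-c|^2$. For a finitely supported measure $w$, write $L_w(C)=\int\ell_x(C)\,dw(x)$. We identify a dataset $D$, a finite multiset, with its empirical distribution, and put $L_D^\star=\min_CL_D(C)$.

An *$n$-selection* is a probability measure supported on at most $n$ points of $D$. An ERM $A$ maps $w$ to a global minimizer of $L_w$. As in the weighted model of Hanneke et al., define
$$
L_D^\star(n;A)=\inf_{n\text{-selections }w}L_D(A(w)),\qquad 
\mathcal E_{k,d}(n;A)=\sup_{D\subseteq\mathbb R^d}\frac{L^\star_D(n;A)}{L_D^\star}-1,
$$
with $0/0=1$. Their theorem gives $\mathcal E_{1,d}(n;A)=0$ for $n>d$.

### 1.1 Warmup: Clustering on the Line

In one dimension, the loss of convexity is harmless.

> **Theorem 1 (The Line).** For every $k$ and every ERM $A$, we have $\mathcal E_{k,1}(n;A)=0$ if and only if $n\ge2k$.

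**Proof Sketch.** Within each optimal cluster we move mass inward, preserving the mean. This can only increase the advantage of the optimal centers over any competitor. The process ends when the support is in *convex position*, meaning that none of its points lies in the convex hull of the others.

**Proposition 2 (Reduction to Convex Position).** For every finitely supported measure $\mu$ on $\mathbb R^d$, there is a measure $\mu'$, supported on a subset of $\operatorname{supp}\mu$ in convex position, such that $\int\varphi\,d\mu'\le\int\varphi\,d\mu$ for all convex $\varphi$.

A subset of the line in convex position has at most two points, which gives the budget $2k$. In the plane such a set can be arbitrarily large. Our main result shows that no other method of selection avoids this obstacle.

**Organization.** Section 2 states the main theorem and outlines its proof. Sections 3 and 4 discuss open questions and earlier work. Section 5 contains the complete proofs.

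## 2 Clustering in Higher Dimensions

> **Theorem 3 ($k$-Means).** Fix $k\ge2$ and $d\ge2$, and let $\alpha=\frac{d+2}{2d-2}$. There are constants $c,K>0$ such that, for all sufficiently large $n$ and every ERM $A$,
> $$
> \frac{c\,n^{-\alpha}}{\log^{29}n}\ \le\ \mathcal E_{k,d}(n;A)\ \le\ K\,n^{-\alpha}\log^6n .
> $$
> The lower bound holds even if $A$ breaks ties with knowledge of $D$.

Thus a finite budget guarantees exact recovery precisely when $k=1$ or $d=1$. For fixed $k\ge2$, the rates up to logarithms are as follows.

| $d$ | $1$ | $2$ | $3$ | $4$ | $5$ | $10$ |
|---|---|---|---|---|---|---|
| excess loss | $0$ | $n^{-2}$ | $n^{-5/4}$ | $n^{-1}$ | $n^{-7/8}$ | $n^{-2/3}$ |

The case $k=d=2$ shows that the theorem for strictly convex losses fails, at every budget, for a four-parameter loss that is the minimum of two convex quadratics. Describing the optimum is not the difficulty. By Carathéodory's theorem, $k(d+1)$ weighted points reproduce all the optimal cluster means. The remaining budget is spent on making these means a *global* minimizer.

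**Proof Sketch.** For the upper bound, Proposition 2 places each cluster on a convex surface. Halfspaces cut such a surface as if it had dimension $d-1$, and a discrepancy argument on the surface gives the exponent $\alpha$.

The lower bound has three parts.

1. We construct a distribution in $\mathbb R^{d-1}$ on which a $(d-1)$-parameter family of clusterings $C_\theta$ all have the same loss. We then discretize it at random.
2. We use the last coordinate to create a slightly better clustering $C^\circ$. The heights are chosen so that, *at each individual data point*, $C^\circ$ beats the average of the $C_\theta$ by the same tiny margin. No reweighting can enlarge this margin. A successful selection must therefore keep the $C_\theta$ nearly tied on average.
3. We show that no sparse selection can do so. If one did, we could locate many of its points from a very short description. The randomness of the discretization rules this out.

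**Theorem 3 vs. Uniform Approximation.** The non-smooth part of the 2-means loss is the absolute value of an affine function. Approximating the averages of all such functions on $\mathbb R^d$ to accuracy $\varepsilon$ takes space $\tilde\Theta(\varepsilon^{-2d/(d+3)})$ (Li, Lin and Woodruff, 2023). Theorem 3 gives the selection budget $\tilde\Theta(\varepsilon^{-2(d-1)/(d+2)})$, which is the same expression with $d-1$ in place of $d$. Asking only for a good minimizer saves exactly one dimension.

## 3 Future Research

**Logarithms and the Number of Centers.** We have not optimized the logarithmic factors, and our constants depend on $k$ and $d$. The joint dependence on $k$ and $n$ in fixed dimension remains open.

**Other Mixtures.** The same question can be asked for mixtures of linear regressions and for Gaussian mixture likelihoods. The latter are smooth, so the rate may be quite different.

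## 4 Related Work

The model is due to Hanneke et al. (2025). Later work has sharpened their bounds for least squares (Zhang, 2026; Liu and Wang, 2026), where a finite budget always gives exact recovery.

In clustering terminology, a successful selection is a *weak coreset* consisting of weighted input points. Several versions of this notion are in use; see Feldman, Monemizadeh and Sohler (2007), Carmel and Krauthgamer (2025), and Prabhu, Schwiegelshohn and Shyam (2026). A *strong* coreset approximates the loss of every hypothesis. Strong coresets give $\mathcal E_{k,d}(n;A)=\tilde O(n^{-1/2})$ (Cohen-Addad, Saulpic and Schwiegelshohn, 2021), which Theorem 3 improves in every fixed dimension.

Lower bounds for strong coresets are known in high dimension (Cohen-Addad et al., 2022; Hu et al., 2026) and in low dimension (Huang et al., 2023). The last paper also separates one median from two on the line. These bounds exhibit a hypothesis whose loss is estimated badly, which does not imply that the ERM returns a bad hypothesis. We know of no earlier lower bound on the weighted selection budget that tends to infinity as $\varepsilon\to0$ with $k$ and $d$ fixed.

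The exponent $\alpha$ also governs the approximation of zonoids in $\mathbb R^d$ by zonotopes (Bourgain, Lindenstrauss and Milman, 1989; Matoušek, 1996). Our sparsification step follows Matoušek's method. The lower bound of Bourgain et al. uses an $L^2$ estimate. It does not suffice here, because a successful selection controls only an $L^1$ norm.

We borrow several other tools. Proposition 2 is an elementary use of mean-preserving contractions. Lemma 4 is a variant of the zone theorem of Aronov, Pellegrini and Sharir (1993). The discretization is Haber's (1967) antithetic stratified sampling. The final step combines filtered back-projection from tomography with Maurey's empirical method, in the spirit of Rudelson and Vershynin (2008).

## 5 Proofs

### 5.1 Convex Position: Proofs of Proposition 2 and Theorem 1

**Proof of Proposition 2.** Suppose a support point is a convex combination $x=\sum_i\lambda_ix_i$ of other support points. Transfer mass $\beta\lambda_i$ from each $x_i$ to $x$, increasing $\beta$ until some $x_i$ is exhausted. By Jensen's inequality, no integral of a convex function increases. The support shrinks, so the process terminates. ∎

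Fix an optimal $C^\star$ and write $D=\sum_jD_j$, where $D_j$ is the part served by the center $c_j$. Break ties arbitrarily and ignore empty parts. The function
$$\Delta_j(x,C)=\ell_x(C)-|x-c_j|^2$$
is a minimum of affine functions of $x$, and hence concave. If each $\mu_j$ is supported in $\operatorname{supp}D_j$ and $\mu=\sum_j\mu_j$, then
$$
L_\mu(C)-L_\mu(C^\star)=\sum_j\int\Delta_j(x,C)\,d\mu_j. \tag{1}
$$

**Proof of Theorem 1.** Obtain $\mu_j$ from $D_j$ by Proposition 2. Then $\mu$ has at most $2k$ atoms. By (1) and concavity, $L_\mu(C)-L_\mu(C^\star)\ge L_D(C)-L_D^\star$ for every $C$. Thus every minimizer of $L_\mu$ minimizes $L_D$.

Conversely, let $D$ consist of $k$ pairs of points, each of diameter one, placed far apart. Every $C$ with sufficiently small excess loss has a center within $1/4$ of each midpoint. If $n<2k$, some pair contains at most one selected point. Move its center to that point, or to any selected point if the pair contains none. The training loss strictly decreases, so no such $C$ is returned. ∎

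### 5.2 Proof of Theorem 3: Upper Bound

Put $m=d-1$, so that $\alpha=\frac{m+3}{2m}$. Constants may depend on $k$ and $d$.

**Lemma 4.** Any $q$ closed halfspaces divide a finite set $P\subset\mathbb R^d$ in convex position into $O(q^{m})$ classes.

*Proof.* If $P$ lies in a hyperplane, this is the usual bound for arrangements. Otherwise, assume $q\ge d$ and that the origin is interior to $\operatorname{conv}P$. Without changing the classes, perturb the bounding hyperplanes so that they miss $P$ and are in general position.

The gauge of $\operatorname{conv}P$ takes values both below and above $1$ on every open cell that meets $P$. Add a tiny generic linear function to the gauge. This gives a convex function $\varphi$ with the same property that is injective on the vertices of the arrangement. Let $U=\{\varphi<1\}$, and let $v$ be the number of vertices in $U$.

Inserting the hyperplanes one at a time shows, by induction, that the number of cells meeting an open convex set is at most the number of flats meeting it, counting $\mathbb R^d$ as a flat. Hence at most $v+O(q^m)$ cells meet $U$.

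On a bounded cell not contained in $U$, the maximum of $\varphi$ is attained at a vertex outside $U$. Two cells cannot have the same maximizing vertex. They would have edges leaving it in opposite directions, both ending at smaller values of $\varphi$, contrary to convexity. There are $O(q^m)$ unbounded cells, so at most $\binom qd-v+O(q^m)$ cells are not contained in $U$.

Every cell belongs to at least one of these two families, and there are at least $\binom qd$ cells. Only $O(q^m)$ cells can therefore belong to both. ∎

We use the following result.

**Theorem (Chazelle and Welzl, 1989).** Let $m\ge1$. Suppose that, for every $q$, any $q$ sets of a set system on $N$ points divide the points into $O(q^m)$ classes. Then the points can be ordered so that each set separates $O(N^{1-1/m}\log^2N)$ consecutive pairs.

**Lemma 5.** Let $\mu$ be a probability measure on a finite subset of the unit ball in convex position. For all large $n$ there is a measure $\nu$ on at most $n$ of these points such that
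$$\Big|\int f\,d(\nu-\mu)\Big|=O(n^{-\alpha}\log^4n)$$
whenever $f$ is a minimum of at most $k$ affine $1$-Lipschitz functions.

*Proof.* Suppose the current support has $N>n$ points. Order them so that every halfspace separates at most $X=O(N^{1-1/m}\log^2N)$ consecutive pairs. Integrating this bound over the halfspaces $\{x_i\le s\}$, for $s\in[-1,1]$, shows that the resulting path has length at most $2dX$.

Cut the path into $\lfloor N/(d+2)\rfloor$ blocks of $d+2$ consecutive points. By Markov's inequality, at least half of the blocks have mass $O(1/N)$ and diameter $O(X/N)$. In each such block, choose an affine dependence. Move the weights along it, in one of the two directions, until a weight vanishes. Choose the directions independently, with probabilities that make the expected change zero.

Let $f=\min_if_i$. A block changes $\int f$ by $O(X/N^2)$, and does not change it at all if $f$ agrees with an affine function on the block. Only blocks split by one of the halfspaces $\{f_i\le f_j\}$ contribute, and there are at most $k^2X$ of them.

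Total mass is preserved, so we may assume that $f(0)=0$ and that all intercepts lie in $[0,2]$. These functions have an $N^{-2}$-net of polynomial size. Hoeffding's inequality and a union bound give an outcome whose error, for all $f$, is
$$O\big(X^{3/2}N^{-2}\sqrt{\log N}\big)=O(N^{-\alpha}\log^4N).$$
A constant fraction of the support has been removed. Repeat until at most $n$ points remain, and sum the errors over the geometrically decreasing values of $N$. ∎

The next lemma removes the boundedness assumption, at the price of a one-sided conclusion.

**Lemma 6.** Let $\mu$ be a probability measure on a finite set in convex position, with $\int|x|^2d\mu\le1$. Put $f_C(x)=\ell_x(C)-|x|^2$ and $\rho=\min_{c\in C}|c|$. For all large $n$ there is a nonzero measure $\nu$ on at most $n$ support points such that, for every $C$,
$$\int f_C\,d\nu\ \ge\ \int f_C\,d\mu-O(n^{-\alpha}\log^6n)\,(1+\rho^2).$$

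*Proof.* We have $f_C(x)\le\rho^2+2\rho|x|$. Deleting the points with $|x|>n^2$ therefore lowers the integral by at most $\rho^2n^{-4}+2\rho n^{-2}$. This is acceptable because $\alpha\le2$.

Divide the remaining points among the unit ball and $O(\log n)$ dyadic shells. The masses $p_i$ and outer radii $R_i$ of these parts satisfy $\sum_ip_iR_i^2\le5$. In the ball of radius $R_i$, only centers of norm at most $2R_i+\rho$ can be nearest. On the unit ball, $x\mapsto f_C(R_ix)$ is thus a minimum of affine functions with Lipschitz constants at most $4R_i^2(1+\rho)$. Apply Lemma 5 to each part with budget $\Theta(n/\log n)$, and sum the errors. ∎

**Completing the upper bound.** Let $p_j$ be the mass of $D_j$, and let $v_j=\int|x-c_j|^2dD_j$. If $v_j=0$, keep the single point of $D_j$. Otherwise apply Proposition 2, which preserves $p_j$, does not increase $v_j$, and does not decrease $\int\Delta_j$. Then apply Lemma 6 with origin $c_j$, unit of length $\sqrt{v_j/p_j}$, and budget $\lfloor n/k\rfloor$. With $\varepsilon=O(n^{-\alpha}\log^6n)$, we obtain measures $\mu_j$ satisfying
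$$\int\Delta_j(x,C)\,d\mu_j\ge\int\Delta_j(x,C)\,dD_j-\varepsilon\big(v_j+p_j\ell_{c_j}(C)\big)\quad\text{for all }C.$$
The triangle inequality gives $p_j\ell_{c_j}(C)\le2v_j+2L_{D_j}(C)$. Select $\mu=\sum_j\mu_j$, normalized. If $C$ minimizes $L_\mu$, then (1) yields
$$0\ \ge\ L_D(C)-L_D^\star-\varepsilon\big(3L_D^\star+2L_D(C)\big).$$
Hence $L_D(C)\le(1+O(\varepsilon))L_D^\star$. ∎

### 5.3 Proof of Theorem 3: Lower Bound

We take $k=2$ until Step 7. Write points of $\mathbb R^d$ as $x=(s,y)$, with $y=(t,z)\in\mathbb R\times\mathbb R^{m-1}$. Let $dz$ denote the uniform probability measure on $B=[-\sqrt3,\sqrt3]^{m-1}$. For $\theta=(a,b)\in\mathbb R\times\mathbb R^{m-1}$, put
$$\theta(z)=a+\langle b,z\rangle,\qquad u_\theta(y)=t-\theta(z),\qquad\rho_\theta=\sqrt{1+|\theta|^2}.$$
Note that $\int\theta(z)^2dz=|\theta|^2$. When $d=2$, the variables $z$ and $b$ are absent.

We will first fix a small constant $\tau$, depending on $d$, and then let a mesh size $r$ tend to zero. The constants in $O(\tau)$ and $O(\tau^2)$ depend only on $d$. Other constants may depend on $\tau$.

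#### Step 1: A continuum of ties

**Lemma 7.** There are $\tau_1\in(0,\frac12)$ and a smooth function $f:[-\tau_1,\tau_1]\times B\to[\frac12,2]$, even in $t$ and in $z$, such that $f=1+O(t^2)$ and
$$\frac12\iint\big(|\theta(z)|-|t|\big)_+f(t,z)\,dt\,dz=\rho_\theta-1\qquad\text{whenever }\max_B|\theta(z)|\le\tau_1.$$

*Proof.* We seek $f=\sum_{j\ge1}t^{2j-2}f_j(z)$. Integrating in $t$ and expanding the square root, it suffices to arrange that
$$\int\theta(z)^{2j}f_j(z)\,dz=2j(2j-1)\binom{1/2}{j}|\theta|^{2j}.$$
Comparing coefficients in $\theta$ prescribes the moments of $f_j$ of degree at most $2j$. They are bounded by $e^{O(j)}$, and those of odd degree vanish. Let $f_j$ be the unique polynomial of degree at most $2j$ with these moments. It is even, and $f_1=1$.

For each orthonormal product Legendre polynomial on $B$ of degree at most $2j$, the absolute values of the coefficients sum to at most $e^{O(j)}$. The Legendre coefficients of $f_j$ are therefore at most $e^{O(j)}$, and hence so are its monomial coefficients. The series for $f$ thus converges, with all its derivatives, for small $|t|$. Take $\tau_1$ small enough. ∎

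For $m=1$ this gives $f=(1+t^2)^{-3/2}$, the shape of a rescaled Student density with two degrees of freedom, for which the identity is classical.

Let $\Omega=[-\tau,\tau]\times B$, and let $\sigma$ be the measure $\frac12f\,dt\,dz$ on $\Omega$. Its mass is $O(\tau)$. Complete it to a probability measure $\pi$ by adding two equal atoms at $(\pm T,0)$, where $T=1+O(\tau)$ is chosen so that $\mathbb E_\pi|t|=1$. By symmetry in $t$, we have $\mathbb E_\pi|u_\theta|=\mathbb E_\pi\max(|t|,|\theta(z)|)$. Lemma 7 now gives
$$
\mathbb E_\pi|u_\theta|\le\rho_\theta\ \text{ if }\max_B|\theta(z)|\le\tau_1,\quad\text{with equality if }\max_B|\theta(z)|\le\tau. \tag{2}
$$
In particular, equality holds on $\Theta=[-\tau',\tau']^m$, where $\tau'=\tau/(2m)$.

Define the *gain* $g_x(C)=|x|^2-\ell_x(C)=\max_{c\in C}\big(2\langle c,x\rangle-|c|^2\big)$. Let $C_\theta$ consist of the two centers $\frac{a\pm\rho_\theta}{1+|b|^2}\,(0,1,-b)$. Substitution gives
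$$g_x(C_\theta)=2\psi_\theta(y)-1,\qquad\text{where }\ \psi_\theta=\frac{\rho_\theta|u_\theta|+a\,u_\theta}{1+|b|^2}.$$
Since $\mathbb E_\pi u_\theta=-a$, it follows from (2) that $\mathbb E_\pi\psi_\theta=1$ for all $\theta\in\Theta$.

#### Step 2: Random discretization

Let $1/r$ be a large even integer, and put
$$\lambda=\log(1/r),\qquad\gamma=\lambda\,r^{(m+3)/2},\qquad M=\lceil\lambda^2\rceil.$$
Divide each side of $\Omega$ into $1/r$ equal parts, obtaining $r^{-m}$ *cells*. Divide each cell in the same way into $M^m$ *subcells*. Their diameter $\delta$ is of order $r/M$. Let $Y$ be the set of subcell centers, and let $Y_0=\{y\in Y:|t|\le5\tau'/8\}$. Write $y^*$ for the center of the subcell containing $y$.

A *strip* is a set of the form $\{y\in Y:|u_\theta(y)|\le\delta\}$. Call $E$ *$J$-simple* if
$$E=\Big\{y\in Y_0:\ \sum_{i=1}^Je_i1_{I_i}(y)\ge\beta_1,\ \ \sum_{i=1}^J1_{I_i}(y)\le\beta_2\Big\}$$
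for some strips $I_i$, signs $e_i$ and real numbers $\beta_1,\beta_2$. There are $|Y|^{O(1)}$ strips, so there are at most $e^{O(J\lambda)}$ such sets.

Let $\mathcal F$ consist of the following functions on $\Omega$, for $|\theta|\le1$ and $0\le\beta\le1$:
$$1,\qquad u_\theta,\qquad|u_\theta|,\qquad(\beta-|u_\theta|)_+,\qquad\big(|\theta(z)|+\beta-\max(|t|,\tau'/2)\big)_+ .$$

**Lemma 8.** For small $r$ there is a measure $\sigma'$ on $\Omega$, symmetric under $y\mapsto-y$, whose support $P$ has at most two points in each cell, such that:

1. $\sup_{F\in\mathcal F}\big|\int F\,d(\sigma'-\sigma)\big|=o(\gamma)$.
2. For all integers $q\ge r^{-1/2}$ and $1\le J\le q/\lambda^2$, and every $J$-simple set $E$ with $|E|\le qM^m/\sqrt\lambda$, fewer than $q$ points $y\in P$ satisfy $y^*\in E$.

*Proof.* In each cell $Q$, choose a uniform point together with its reflection through the center of $Q$. Give each of these points $y$ the mass $|Q|f(y)/4$, where $|Q|$ is measured by $dt\,dz$. Use opposite points in $Q$ and $-Q$, and make the choices independent for different pairs $\{Q,-Q\}$. The expectation of this random measure is $\sigma$.

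Each $F\in\mathcal F$ is bounded, Lipschitz, and piecewise affine with breaks on $O(1)$ hyperplanes. On the $O(r^{1-m})$ cells meeting these hyperplanes, its random contribution has range $O(r^{m+1})$. On the other cells the linear Taylor terms of $Ff$ cancel, and the range is $O(r^{m+2})$. The squared ranges sum to $O(r^{m+3})$. Hoeffding's inequality, applied on a parameter net of size $r^{-O(1)}$, gives uniform error $O(r^{(m+3)/2}\sqrt\lambda)=o(\gamma)$ with probability $1-o(1)$.

For the second item, fix $q$ and $E$. Each pair of cells contributes at most four points. The expected number of pairs that contribute a point with $y^*\in E$ is at most $2|E|/M^m\le2q/\sqrt\lambda$. By Chernoff's bound, at least $q/4$ pairs contribute with probability at most $(8e/\sqrt\lambda)^{q/4}\le e^{-q}$. There are $e^{O(q/\lambda)}$ eligible sets $E$. Summing over these sets and over $q\ge r^{-1/2}$ gives failure probability $o(1)$. ∎

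Fix such a $\sigma'$, and complete it to a probability measure $\pi'$ by adding equal atoms at $(\pm T,0)$.

#### Step 3: The dataset

Let $H(y)=\mathbb E_\theta\,\psi_\theta(y)$, where $\theta$ is uniform in $\Theta$. Let $D$ be the distribution of
$$x=(s,y),\qquad y\sim\pi',\qquad s=\pm(H(y)+\gamma),$$
with an independent uniform sign. We allow real masses for now. Below, $\mathbb E$ without a subscript refers to $D$. We have $\mathbb Ex=0$ and $\mathbb E|s|=1+\gamma+o(\gamma)$.

Let $C^\circ$ consist of the centers $\pm(1,0,0)$. Since $g_x(C^\circ)=2|s|-1$, we obtain the key identity
$$
\ell_x(C^\circ)=\mathbb E_\theta\,\ell_x(C_\theta)-2\gamma\qquad\text{for every }x\in\operatorname{supp}D. \tag{3}
$$

The dataset has four *heavy* points $(\pm1,\pm1,0)+O(\tau)$, each of mass $\frac14-O(\tau)$. The other points lie over $\Omega$, where $|u_\theta|\le2\tau$ and $\psi_\theta=|u_\theta|+O(\tau^2)$ for $\theta\in\Theta$. Jensen's inequality gives $\mathbb E_\theta|u_\theta|\ge|t|$, and averaging over $a$ alone gives $\mathbb E_\theta|u_\theta|\ge\tau'/2$. These points therefore satisfy
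$$
\max(|t|,\tau'/2)-O(\tau^2)\ \le\ |s|\ \le\ 3\tau. \tag{4}
$$

#### Step 4: All good clusterings are close to $C^\circ$

**Lemma 9.** If $L_D(C)\le L_D^\star+\gamma$, then, after reordering, the centers of $C$ are within $O(\sqrt\gamma)$ of those of $C^\circ$.

*Proof.* We have $\mathbb Eg_x(C)\ge\mathbb Eg_x(C^\circ)-\gamma\ge1+\gamma/2$. A single center has nonpositive expected gain, so both clusters of $C$ are nonempty. Let $\chi(x)\in\{\pm1\}$ indicate the cluster of $x$. The clusters have masses $p_\pm=(1\pm\mathbb E\chi)/2$ and means $\bar x_\pm=\pm\mathbb E[\chi x]/(1\pm\mathbb E\chi)$. Moreover,
$$
\mathbb Eg_x(C)=g_\chi-\sum_\pm p_\pm|c_\pm-\bar x_\pm|^2,\qquad\text{where }\ g_\chi=\frac{|\mathbb E[\chi x]|^2}{1-(\mathbb E\chi)^2}. \tag{5}
$$

Consider how $\chi$ divides the heavy points. If it is constant on them, or splits them along the diagonals, then $g_\chi=O(\tau)$. If it separates one from the other three, then $g_\chi=\frac23+O(\tau)$. Up to a global sign, $\chi$ must therefore agree on them with $\operatorname{sign}t$ or with $\operatorname{sign}s$.

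Put $X=(1,x)$ and $v=\mathbb E[\chi X]$. Then $v$ is within $O(\tau)$ of the unit vector in direction $t$ or $s$, and
$$|v|^2-1=(g_\chi-1)\big(1-(\mathbb E\chi)^2\big)\ge\gamma/4. \tag{6}$$
Since $|v|^2=\mathbb E[\chi\langle v,X\rangle]$, every multiple $v'$ of $v$ satisfies
$$\mathbb E|\langle v',X\rangle|\ge|v|\,|v'|. \tag{7}$$

*Case 1: direction $t$.* Choose $v'$ so that $\langle v',X\rangle=u_\theta(y)+\eta s$, with $|\theta|,|\eta|=O(\tau)$. Use symmetry in $s$, then (4), and then Lemma 8 and (2):
$$
\begin{aligned}
\mathbb E|\langle v',X\rangle|=\mathbb E\max(|u_\theta|,|\eta s|)
&\le\mathbb E|u_\theta|+\int(3\tau|\eta|-|u_\theta|)_+\,d\sigma'\\
&\le\rho_\theta+9\tau^2\eta^2+o(\gamma).
\end{aligned}
$$
As $|v'|=\sqrt{\rho_\theta^2+\eta^2}\ge\rho_\theta+\eta^2/3$, this is at most $|v'|+o(\gamma)$. That contradicts (6) and (7).

*Case 2: direction $s$.* Choose $v'$ so that $\langle v',X\rangle=s+\eta t-\theta(z)$, with $|\theta|,|\eta|=O(\tau)$. By symmetry in $s$,
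$$\mathbb E|\langle v',X\rangle|=\mathbb E|s|+\int\big(|\eta t-\theta(z)|-|s|\big)_+\,d\sigma'.$$
By (4), the integrand is at most $\big(|\theta(z)|+\beta-\max(|t|,\tau'/2)\big)_+$ for some $\beta=O(\tau^2)$. Replace $\sigma'$ by $\sigma$ using Lemma 8, and integrate in $t$. The integral is then at most
$$\frac{1+O(\tau^2)}2\int\Big((|\theta(z)|+\beta)^2-\frac{\tau'^2}4\Big)_+dz+o(\gamma).$$
Wherever the new integrand is positive, $|\theta(z)|+\beta=(1+O(\tau))|\theta(z)|$. Also $|\theta(z)|+\beta=O(\tau')$, so subtracting $\tau'^2/4$ removes at least a fixed fraction of the square. Hence there is $c>0$, depending only on $d$, such that for small $\tau$,
$$\mathbb E|\langle v',X\rangle|\le1+2\gamma+\frac{1-2c}2|\theta|^2,\qquad|v'|\ge1+\frac{1-c}2\big(|\theta|^2+\eta^2\big).$$
Together with (7) and $|v|\ge1$, these give $|\theta|^2+\eta^2=O(\gamma)$ and $|v|\le1+2\gamma$.

Thus $v$ is within $O(\sqrt\gamma)$ of the unit vector in direction $s$, and the means $\bar x_\pm$ are within $O(\sqrt\gamma)$ of the centers of $C^\circ$. By (6), $g_\chi=1+O(\gamma)$. Finally, (5) gives $|c_\pm-\bar x_\pm|=O(\sqrt\gamma)$. ∎

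#### Step 5: A successful selection preserves the ties

Let $B_0$ be the ball $\{|b|\le\tau'/(16m)\}$. Then $|\langle b,z\rangle|\le\tau'/8$ for $b\in B_0$ and $z\in B$.

**Lemma 10.** Let $w$ be a probability measure on $\operatorname{supp}D$. Suppose some minimizer $C$ of $L_w$ satisfies $L_D(C)\le L_D^\star+\gamma$. Let $\mu$ be the $y$-marginal of $w$, restricted to $\Omega$, and put $G(\theta)=\int|u_\theta|\,d\mu$. Then:

1. On $\Theta$ we have $G=S-R$, where $R\ge0$, $\int_\Theta R=O(\gamma)$, and the derivatives of $S$ up to order $m+2$ are $O(1)$.
2. $\mu\{|t|\le\tau'/2\}\ge c_0$ for a constant $c_0>0$.

*Proof.* By Lemma 9 and (4), $C$ splits the data according to the sign of $s$. Each center that serves positive $w$-mass is the $w$-mean of its cluster. Consequently,
$$L_w(C^\circ)-L_w(C)=O(\gamma),\qquad\mathbb E_wg_x(C)=2\Gamma-1\quad\text{with }\Gamma=1+O(\sqrt\gamma).$$
The difference $L_w(C_\theta)-L_w(C)=2(\Gamma-\mathbb E_w\psi_\theta)$ is nonnegative because $C$ is a global minimizer. By (3), its average over $\Theta$ is $O(\gamma)$.

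Set $R(\theta)=(1+|b|^2)(\Gamma-\mathbb E_w\psi_\theta)/\rho_\theta$. Then $R=S-G$, where
$$S(\theta)=\frac{\Gamma(1+|b|^2)+a^2-a\,\mathbb E_wu_{(0,b)}}{\rho_\theta}-\int_{\text{heavy points}}|u_\theta|\,dw.$$
The last term is affine on $\Theta$. This proves the first item.

In a symmetric second difference at $a=0$, the affine term and the term odd in $a$ cancel. Hence
$$S(a,b)+S(-a,b)-2S(0,b)=2\big(\rho_{(a,b)}-\rho_{(0,b)}\big)+O(\sqrt\gamma)\ge a^2/2-O(\sqrt\gamma).$$
Computing the same difference for $G$ gives, for $a>0$,
$$2\int\big(a-|u_{(0,b)}|\big)_+d\mu\ \ge\ a^2/2-O(\sqrt\gamma)-R(a,b)-R(-a,b).$$
Average over $a\in[\tau'/8,\tau'/4]$ and $b\in B_0$. The right side becomes at least a positive constant. The left side is at most $\frac{\tau'}2\,\mu\{|t|\le\tau'/2\}$. ∎

#### Step 6: Sparse selections cannot preserve the ties

**Lemma 11.** For small $r$, no measure $\mu$ of mass at most one, supported on at most $n\le r^{-m}\lambda^{-15}$ points of $P$, satisfies both conclusions of Lemma 10.

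*Proof.* Suppose that $\mu$ does. We construct a simple set that violates Lemma 8.

**(a) Filtering.** Let
$$\phi(x)=\Big(1-\frac{|x|}{6\delta}\Big)_+-\frac{6\delta}r\,\zeta(x/r),$$
where $\zeta$ is smooth, supported in $[-1,1]$, and chosen so that the moments of $\phi$ of orders $0,\dots,m-1$ vanish. The required moments of $\zeta$ are bounded by one, so we may take $\zeta$ to be a bounded linear combination of $m$ fixed functions. Then $\phi$ is supported in $[-r,r]$, with $\|\phi\|_\infty=O(1)$ and $\|\phi\|_1=O(\delta)$. The signed measure $\phi''$ has total variation $O(1/\delta)$.

On $\Theta_0=[-7\tau'/8,7\tau'/8]\times B_0$, define
$$F(\theta)=\int\phi(u_\theta)\,d\mu=\frac12\int G(a+x,b)\,\phi''(dx),\qquad p(\theta)=\mu\{|u_\theta|\le r\}.$$
Substitute $G=S-R$. Integration by parts and the vanishing moments show that $S$ contributes $O(\delta r^m)$ to $F$. It follows that
$$\int_{\Theta_0}|F|=O(\delta r^m+\gamma/\delta)=O(\gamma/\delta). \tag{8}$$

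We also need to control the parameters at which $p$ is large. Choose a constant $K\ge4/\tau'$ that bounds $|\partial_a^2S|$. For $2r\le x\le\tau'/8$, nonnegativity of $R$ gives
$$x\,p(\theta)\le G(a+x,b)+G(a-x,b)-2G(a,b)\le Kx^2+2R(\theta).$$
If $p(\theta)\ge4Kr$, taking $x=p(\theta)/(2K)$ yields $p(\theta)^2\le8KR(\theta)$. Since $|F|=O(p)$, we conclude that
$$\int_{\Theta_0}|F|\,p\ \le\ 4Kr\int_{\Theta_0}|F|+O\Big(\int_\Theta R\Big)=O(M\gamma). \tag{9}$$

**(b) Back-projection.** Fix a smooth radial probability density $\omega$ supported in $B_0$. For $y\in Y_0$, put
$$h(y)=\frac1{2\delta}\int_{\Theta_0}F(\theta)\,1\big[|u_\theta(y)|\le\delta\big]\,\omega(b)\,d\theta.$$
Define $\bar h(y)$ in the same way with $|F|$ in place of $F$, so that $|h|\le\bar h$. Let $\kappa$ be the convolution of $\phi$ with the uniform density on $[-\delta,\delta]$. Integrating over $a$ gives
$$h(y)=\int\Psi(y'-y)\,d\mu(y'),\qquad\text{where }\ \Psi(t,z)=\int\kappa(t-\langle b,z\rangle)\,\omega(b)\,db.$$
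We claim that
$$
|\Psi(y)|=O\Big(\frac\delta{\delta+|y|}\Big(1+\frac{|y|}r\Big)^{-m}\Big),\qquad
\Psi(y)\ge\frac12\,1[|y|\le\delta]-O\Big(\frac1M\Big(1+\frac{|y|}r\Big)^{-m-1}\Big). \tag{10}
$$

The function $\kappa$ is supported in $[-2r,2r]$ and satisfies $|\kappa(x)|=O(\delta/(\delta+|x|))$. This proves the first bound when $|y|\le\delta$. It also proves it when $|z|\le|t|$, since then $|t-\langle b,z\rangle|\ge|y|/4$.

When $|z|>|t|$, the variable $\langle b,z\rangle$ has a smooth density whose $j$th derivative is $O(|y|^{-j-1})$. As $\|\kappa\|_1=O(\delta)$, we get $|\Psi(y)|=O(\delta/|y|)$. The vanishing moments of $\kappa$ and Taylor's theorem also give $|\Psi(y)|=O(\delta r^m/|y|^{m+1})$. This completes the first bound.

For $|y|>r$, the second bound follows from the first. For $|y|\le r$, the term involving $\zeta$ contributes $O(1/M)$. The other term of $\phi$ contributes a nonnegative amount, which is at least $\frac12$ when $|y|\le\delta$. This proves (10).

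Summing the first bound over the grid gives
$$\sum_{y\in Y_0}|h(y)|=O(M^{m-1}\log M). \tag{11}$$

**(c) Many atoms are detected.** Consider the atoms $y$ of $\mu$ with $|t|\le\tau'/2$. Their total mass is at least $c_0$. We discard three kinds of atoms.

- Atoms of mass less than $c_0/(4n)$ have total mass at most $c_0/4$.
- By (10), $h(y^*)\ge\mu(y)/2-e_y$ for nonnegative errors with $\sum_ye_y=O(1/M)$. Here we use that $P$ has at most two points in each cell. Hence the atoms with $h(y^*)<\mu(y)/4$ have total mass $O(1/M)$.
- If $|u_\theta(y^*)|\le\delta$, then $|u_\theta(y)|\le r$. So (9) gives $\sum_y\mu(y)\bar h(y^*)=O(M\gamma/\delta)$. Let $V$ be a sufficiently large constant multiple of $M\gamma/\delta$. The atoms with $\bar h(y^*)>V$ then have total mass at most $c_0/4$.

The remaining atoms have total mass at least $c_0/4$, and their masses fall into $O(\lambda)$ dyadic ranges. Choose the range $[w_0,2w_0)$ that carries the most mass, and let $q$ be its number of atoms. Then $1/w_0=O(n)$ and $1/w_0=O(q\lambda)$, and each of these $q$ atoms satisfies
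$$h(y^*)\ge w_0/4,\qquad\bar h(y^*)\le V. \tag{12}$$
In particular, $w_0\le4V=O(\lambda^5r)$, and hence $q\ge r^{-1/2}$.

**(d) A short description.** Let $W=\frac1{2\delta}\int_{\Theta_0}|F|\,\omega$. By (8), $W=O(\gamma/\delta^2)$, and therefore
$$WV=O(M\gamma^2/\delta^3)=O(\lambda^{10}r^m).$$
For a large constant $K'$, put $J=\lceil K'WV\lambda/w_0^2\rceil$. The two bounds on $1/w_0$ give
$$J\le1+O(\lambda^{12}r^mn\,q)\le q/\lambda^2.$$

Draw $\theta_1,\dots,\theta_J$ independently with density $|F|\omega/(2\delta W)$, and let $I_1,\dots,I_J$ be their strips. The functions
$$h_J=\frac WJ\sum_i\operatorname{sign}F(\theta_i)\,1_{I_i},\qquad\bar h_J=\frac WJ\sum_i1_{I_i}$$
have expectations $h$ and $\bar h$ on $Y_0$, and variances at most $W\bar h/J$. By Bernstein's inequality and a union bound over $Y_0$, there is an outcome in which both errors, at every $y\in Y_0$, are at most
$$O\Big(\sqrt{W\bar h(y)\lambda/J}+W\lambda/J\Big)\le\frac{w_0}{100}\Big(1+\frac{\bar h(y)}V\Big). \tag{13}$$
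The last inequality uses $w_0\le4V$ and the choice of $K'$.

The set $E=\{y\in Y_0:h_J(y)\ge w_0/8,\ \bar h_J(y)\le2V\}$ is $J$-simple. By (12) and (13), it contains $y^*$ for each of our $q$ atoms. Conversely, if $y\in E$, then (13) gives first $\bar h(y)\le3V$ and then $h(y)\ge w_0/16$. By (11),
$$|E|=O\big(M^{m-1}\log M/w_0\big)=O\big(q\lambda M^{m-1}\log M\big)\le qM^m/\sqrt\lambda.$$
This contradicts the second item of Lemma 8. ∎

#### Step 7: Conclusion

Given a large $n$, choose $r$ so that $r^{-m}$ is of order $n\log^{15}n$ and $n\le r^{-m}\lambda^{-15}$. Then $\gamma$ is of order $n^{-\alpha}\log^{1-15\alpha}n$. Since $\alpha\le2$, this is at least a constant times $n^{-\alpha}/\log^{29}n$. Lemmas 10 and 11 show that, for every $n$-selection $w$,
$$\text{every two-center minimizer }C\text{ of }L_w\text{ satisfies }L_D(C)>L_D^\star+\gamma. \tag{14}$$
As $0<L_D^\star=O(1)$, this gives the required ratio for $k=2$.

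**More centers.** For $k>2$, add $k-2$ pairs of points. Each pair has diameter one, and each of its points has mass $\frac12$. Place these pairs and $D$ very far apart. We leave the total mass unnormalized, which does not affect ratios, and continue to write $L_D^\star$ for the two-center optimum on $D$. The new optimal loss is at most $L_D^\star+(k-2)/4$.

Let $C$ be within $\gamma$ of the new optimum. Each of the $k-1$ groups must have a center nearby, so no center serves two groups. Serving $D$ with a single center costs at least $\mathbb E|x|^2\ge L_D^\star+1$, whereas a second center in a pair saves at most $\frac14$. Thus each pair has exactly one center, within $\sqrt\gamma$ of its midpoint. The remaining two centers $C'$ satisfy $L_D(C')\le L_D^\star+\gamma$. Together with Lemma 9, this shows that no center of $C$ is a data point.

Suppose that $C$ minimizes $L_w$ for an $n$-selection $w$. Then $w$ gives positive mass to $\operatorname{supp}D$, since otherwise moving a center of $C'$ to a selected point would lower the loss. Moreover, $C'$ minimizes the two-center loss of the restriction of $w$ to $\operatorname{supp}D$, since a better pair could replace it. This contradicts (14).

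**Rational masses.** The set of minimizers of $n$-selections depends only on the support of the dataset. Replace each mass by a rational number within a factor $1\pm\gamma^2$ of it. Every loss changes by at most this factor, so the ratio remains at least $1+c\gamma$ for a constant $c>0$. Clearing denominators gives a finite multiset and completes the proof of Theorem 3. ∎
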